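# De-anonymizability of Social Networks: Anonymity Exponents for High-Entropy Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In seedless de-anonymization, an attacker matches two edge samples, of rates $s_1,s_2$, of a hidden $n$-node network. Miao, Wang, Fu and Lin showed that the best expected number of correct matches is the maximum diagonal sum of a matching probability matrix, which they express as a sum over all networks and homomorphisms. We estimate the entries of this matrix.

Suppose that $n^{1-\alpha}s_1s_2=O(1)$ for some $\alpha\in(0,1]$, and that the prior has relative entropy $o(n\log n)$ with respect to $G(n,n^{-\alpha})$. Its edges need not be independent. We give each node an exponent $\kappa_t(v)\in[0,1]$, computable by minimum cuts in the graph of common edges. For fixed $\varepsilon\in(0,\alpha)$, all but $o(n)$ of the nodes with bounded neighborhoods in that graph have a true identity of posterior probability between $n^{-\kappa_{\alpha-\varepsilon}(v)-\varepsilon}$ and $n^{-\kappa_{\alpha+\varepsilon}(v)+\varepsilon}$. We also bound the expected de-anonymizability from both sides. Both results follow from non-asymptotic inequalities valid for every prior, with the relative entropy in the error term. For Erdős–Rényi priors with a fixed mean common degree, they determine the exponent of almost every node, for all but countably many $\alpha$.

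## 1 INTRODUCTION

Removing the names from a social network does not always protect its users, because an attacker may align it with a second network in which the names are known. *De-anonymizability* is the largest expected number of users that such an attack can identify.

Miao, Wang, Fu and Lin [11] studied this quantity for a general prior and a finite number of nodes. Their main result expresses the matrix $M$ of posterior matching probabilities through graph homomorphisms, and de-anonymizability is its maximum diagonal sum $h(M)$. The expression is exact, but it has exponentially many terms. The general estimate they derive from it counts the automorphism orbits of each observed graph separately, so it does not register how weakly the two graphs are correlated.

Later work gives much sharper estimates [5, 6, 7, 16], with two limitations. First, the impossibility results assume independent or conditionally independent edges. Second, these works ask only whether a node is matched correctly. A node hidden among $n$ candidates and a node hidden among $n^{0.01}$ candidates both count as protected. Two questions remain. *How large are the entries of $M$? Which property of the prior makes it possible to estimate them?*

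We show that high entropy suffices. Our error terms are multiples of
$$R=\frac{\lambda n+\mathcal D}{\log n},$$
where $\mathcal D$ is the relative entropy of the model with respect to an Erdős–Rényi model of density $n^{-\alpha}$, and $\lambda=\max\{1,n^{1-\alpha}s_1s_2\}$. Our contributions are as follows.

(1) We bound the posterior probability of each node's true identity from both sides by *anonymity exponents* (Theorem 4.4). Among nodes with bounded neighborhoods in the common graph, the expected number of exceptions is $O(R)$. To our knowledge this is new even for Erdős–Rényi priors.

(2) We place $\mathbb E\,h(M)$ between the expected sizes of two cores of the common graph, up to $O(R)$ (Theorem 4.5). This extends Du's theorem [6] from Erdős–Rényi priors to arbitrary ones, with explicit constants. Errors of order $R$ can occur on either side.

(3) We work out two cases. For locally tree-like sparse priors of high entropy, under a continuity condition on percolation, almost every node is hidden among either $n^{o(1)}$ or $n^{1-o(1)}$ candidates, and we find the proportions. For denser Erdős–Rényi priors we determine the exponents for all but countably many $\alpha$, and show that intermediate values occur.

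Unlike the identity in [11], our estimates are averaged over the observed graphs, and they are informative only when $R$ is small compared with $n$.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the general results, Section 5 presents the case studies, and Section 6 treats computation. Section 7 concludes. Deferred proofs are in the technical appendix.

## 2 RELATED WORK

### 2.1 De-anonymization Algorithms

Narayanan and Shmatikov [12] demonstrated structural attacks, and Pedarsani and Grossglauser [13] introduced the seedless sampling model. Attacks with guarantees include $k$-core alignment [4] and subgraph counting [10]. We place no computational restriction on the attacker.

### 2.2 De-anonymizability

For Erdős–Rényi priors, recovery thresholds were obtained in [3, 17, 5]. At constant degree, Ganassali, Lelarge and Massoulié [7] bounded the recoverable fraction by the size of the giant component of the common graph.

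Two works are closest to ours. Du [6] treats $G(n,n^{-\alpha+o(1)})$ with constant mean common degree. Almost all nodes of balanced load above $1/\alpha+\varepsilon$ can be recovered, and almost none of load below $1/\alpha-\varepsilon$.

Vassaux [16] gives a model-free sufficient condition for recovery. He also proves a converse for weakly inhomogeneous graphs whose edge probabilities are at least $1/(n\,\mathrm{polylog}\,n)$, and asks whether this lower bound is needed. Section 5.1 shows that it is not. Neither paper determines the posterior probabilities of the unrecovered nodes.

### 2.3 Symmetry and De-anonymization

The bound in [11] uses exact symmetries. We use a weighted count of approximate ones, which is related to the self-overlap of [16]. To estimate it we decompose a matching into cycles of node pairs, as in [3, 5], and treat fully occupied cycles separately, an idea of Wu, Xu and Yu [18].

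Our cores are level sets of Hajek's balanced loads [8, 1], and Proposition 3.3(c) is a form of a stability lemma in [6]. Du also compares the model with one that is correlated only on a core, as we do in Section 4.2. Our exponent is a version of the dimension associated with $|S|-\alpha e(S)$ in work on zero-one laws [15, 2].

## 3 PRELIMINARY DEFINITIONS AND CONCEPTS

### 3.1 De-anonymization Problem

Let $V=\{1,\dots,n\}$ with $n\ge2$. Logarithms are natural unless a base is shown. The underlying network $G$ has an arbitrary law $P$ on simple graphs on $V$. Two samples keep each edge independently with probabilities $s_1,s_2\in(0,1]$.

The second sample is the auxiliary graph $G_2$. The first is relabeled by an independent uniform permutation $\pi$ to give the published graph $G_1$, whose node $v$ is user $\pi(v)$. The attacker knows $P,s_1,s_2$ and sees $(G_1,G_2)$. The *common graph* $H$ consists of the edges $uv$ of $G_1$ with $\pi(u)\pi(v)\in G_2$. Distances and neighbors refer to $H$.

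Write $\mathbb P$ for the law of $(\pi,G_1,G_2)$ and $\mathbb E$ for its expectation. Choose any $\alpha\in(0,1]$, put $p=n^{-\alpha}$, and let $\mathbb Q$ be the corresponding law when $G\sim G(n,p)$. Define
$$\lambda=\max\{1,nps_1s_2\},\qquad \mathcal D=\mathrm{KL}(\mathbb P\,\|\,\mathbb Q),\qquad R=\frac{\lambda n+\mathcal D}{\log n}.$$
By data processing, $\mathcal D\le \mathrm{KL}(P\,\|\,G(n,p))$. We transfer estimates from $\mathbb Q$ to $\mathbb P$ by the Donsker–Varadhan inequality
$$\mathbb E\log Y\le \mathcal D+\log \mathbb E_{\mathbb Q}Y\qquad(Y>0).\tag{1}$$

### 3.2 De-anonymizability

**Definition 3.1** ([11]). The *matching probability matrix* is $M_{vw}=\mathbb P(\pi(v)=w\mid G_1,G_2)$. The *de-anonymizability* is $h(M)=\max_\sigma\sum_vM_{v\sigma(v)}$, where $\sigma$ ranges over permutations.

Thus $\mathbb E\,h(M)$ is the best expected number of correct matches of any attack.

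The entry $M_{v\pi(v)}$ measures how many candidates hide $v$. Listing all $w$ with $M_{vw}\ge x$ takes at most $1/x$ names. Conversely, for any list $\mathcal L$ of at most $L$ names computed from $(G_1,G_2)$, conditioning on the graphs gives
$$\mathbb P\big(\pi(v)\in\mathcal L,\ M_{v\pi(v)}\le x\big)\le Lx.\tag{2}$$

### 3.3 Anonymity Exponent

Let $e(S)$ be the number of edges of $H$ inside $S$. For $t>0$ put
$$f_t(S)=t\,e(S)-|S|,\qquad f_t^*=\max_S f_t(S).$$
Since $f_t$ is supermodular, the union $K_t$ of its maximizers is a maximizer. We call $K_t$ the *core*. It is the set of nodes of balanced load at least $1/t$ [6, Lemma 2.1].

**Definition 3.2.** For $W\subseteq V$ let $d_t(W)=f_t^*-\max_{S\supseteq W}f_t(S)$. The *anonymity exponent* of $v$ is $\kappa_t(v)=d_t(\{v\})$.

We have $0\le\kappa_t(v)\le1$, and $\kappa_t(v)=0$ exactly when $v\in K_t$. For disjoint sets $T,B$ write
$$e(T\mid B)=e(T\cup B)-e(B),\qquad g_t(T\mid B)=|T|-t\,e(T\mid B).$$
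The quantity $g_t(T\mid B)$ is nonincreasing in $t$ and in $B$, and is additive over the components of $H[T]$.

**Proposition 3.3.** *Let $0<a<b$, and let $r\ge b/(b-a)$ be an integer.*

*(a) If $T\cap K_b=\emptyset$, then $g_b(T\mid K_b)\ge0$ and $g_a(T\mid K_b)\ge(1-a/b)|T|$.*

*(b) For every $S$, $f_a^*-f_a(S)\ge g_a(S\setminus K_b\mid K_b)$.*

*(c) For every $S$, $f_b^*-f_b(S)\ge(b/a-1)|K_a\setminus S|$.*

*(d) Each $v\notin K_b$ lies in a connected set $T\subseteq V\setminus K_b$ with $|T|\le r$ and $g_a(T\mid K_b)\le\kappa_a(v)$.*

*(e) If the nodes of $W$ have pairwise distances greater than $2r$, then $d_a(W)\ge\sum_{v\in W}\kappa_b(v)$.*

*In particular, $\kappa_b\le\kappa_a$ and $K_a\subseteq K_b$.*

*Proof.* (a) Since $K_b$ maximizes $f_b$, we have $e(T\mid K_b)\le|T|/b$.

(b) Use $f_a(S)=f_a(S\cap K_b)-g_a(S\setminus K_b\mid S\cap K_b)$ and the monotonicity of $g_a$.

(c) Put $T=K_a\setminus S$. Supermodularity gives $f_a(S\cup T)\ge f_a(S)$, so $e(T\mid S)\ge|T|/a$. Hence $f_b(S\cup T)-f_b(S)\ge(b/a-1)|T|$.

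(d) Let $S\ni v$ attain $\kappa_a(v)$, and let $T$ be the component of $v$ in $H[S\setminus K_b]$. By (a) and (b),
$$(1-a/b)|T|\le g_a(T\mid K_b)\le\kappa_a(v)\le1.$$

(e) Let $S\supseteq W$ attain $d_a(W)$, and let $T$ be a component of $H[S\setminus K_b]$ containing $j$ nodes of $W$.

- If $j=0$, then $g_a(T\mid K_b)\ge0$.
- If $T\cap W=\{v\}$, then $g_a(T\mid K_b)\ge g_b(T\mid K_b)\ge\kappa_b(v)$.
- If $j\ge2$, the balls of radius $r$ around these nodes are disjoint, and each contains at least $r$ nodes of $T$. By (a), $g_a(T\mid K_b)\ge j$.

Sum over the components and apply (b), noting that $\kappa_b$ vanishes on $K_b$. ∎

### 3.4 Symmetry

A *partial matching* is an injection $\phi$ from a subset of $V$ into $V$. It *preserves* a pair $uv$ in its domain if $uv\in G_1$ and $\phi(u)\phi(v)\in G_2$. Let $e(\phi)$ be the number of preserved pairs.

Split the domain into the set $B(\phi)$ where $\phi=\pi$ and the set $U(\phi)$ where $\phi\ne\pi$. Then $k(\phi)=e(\phi)-e(B(\phi))$ counts the preserved edges that meet a wrongly matched node.

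**Definition 3.4.** With $z=n^\alpha/2$, the *symmetry sum* and its logarithm are
$$\Xi=\sum_\phi z^{k(\phi)}n^{-|U(\phi)|},\qquad \xi=\log_n\Xi\ \ge 0.$$

The sum is large when many wrong matchings preserve many edges.

## 4 DE-ANONYMIZABILITY UNDER GENERAL PRIORS

Fix $0<\varepsilon<\alpha$. If $\lambda>\log n$ or $\varepsilon\log n<6$, then $R/\varepsilon\ge n/6$ and Theorems 4.4 and 4.5 below are trivial. In the propositions and proofs of this section we therefore assume
$$\lambda\le\log n,\qquad \varepsilon\log n\ge6.\tag{3}$$
These imply $\lambda\le\sqrt n$, $p\le1/2$ and $z\ge n^{\alpha-\varepsilon/6}$.

### 4.1 Symmetry and Entropy

The first ingredient says that a prior of high entropy produces little symmetry.

**Proposition 4.1.** *Under (3), $\mathbb E\,\xi\le6R$.*

The proof is in Appendix A.

### 4.2 Limits and Power of the Attacker

The next proposition bounds the attacker's confidence on all sets of nodes simultaneously.

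**Proposition 4.2.** *Assume (3). Let $A$ be a row-stochastic matrix computed from $(G_1,G_2)$, and put*
$$\Gamma(A)=\max_{W\subseteq V}\Big[d_\alpha(W)+\sum_{v\in W}\log_nA_{v\pi(v)}\Big].$$
*Then $\mathbb E\,\Gamma(A)\le12R$.*

*Proof.* Write $f=f_\alpha$. If necessary, extend $A$ arbitrarily to graph pairs of $\mathbb P$-probability zero. We first show that every sub-probability distribution $N$ on permutations, computed from $(G_1,G_2)$, satisfies
$$\mathbb E_{\mathbb Q}\big[N(\pi)\,n^{f^*-f(V)}\big]\le e^{4\lambda n}.\tag{4}$$

Fix $S\subseteq V$. Obtain $\mathbb Q_S$ from $\mathbb Q$ as follows: for each pair $uv\not\subseteq S$, make the indicators of $uv\in G_1$ and $\pi(u)\pi(v)\in G_2$ independent, keeping their marginals. Under $\mathbb Q_S$, given $G_1,G_2$ and $\pi|_S$, all completions of $\pi$ are equally likely. Therefore
$$\mathbb E_{\mathbb Q_S}N(\pi)\le\frac1{(n-|S|)!}\le e^n\,n^{|S|-n}.$$

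Each modified pair contributes one factor to $d\mathbb Q/d\mathbb Q_S$. The factor is $1/p$ if both indicators equal one, and at most $1$ if exactly one does. If neither does, it is
$$1+\frac{ps_1s_2(1-p)}{(1-ps_1)(1-ps_2)}\le1+\frac{4\lambda}n.$$
Thus $d\mathbb Q/d\mathbb Q_S\le e^{2\lambda n}n^{\alpha(e(V)-e(S))}$, and so
$$\mathbb E_{\mathbb Q}\big[N(\pi)\,n^{f(S)-f(V)}\big]\le e^{(2\lambda+1)n}.$$
Summing over the $2^n$ sets $S$ proves (4).

For a partial matching $\tau$, let $Z(\tau)$ be the sum of $z^{e(\sigma)}$ over the permutations $\sigma$ that extend $\tau$. Take
$$N(\sigma)=2^{-n}\sum_{W\subseteq V}\frac{z^{e(\sigma)}}{Z(\sigma|_W)}\prod_{v\in W}A_{v\sigma(v)}.$$
Summing first over the extensions of $\sigma|_W$ shows that $N$ has total mass at most one.

If $\sigma$ extends $\pi|_W$, then $B(\sigma)\supseteq W$ and
$$z^{e(\sigma)}\le n^{n+f(B(\sigma))}\,z^{k(\sigma)}n^{-|U(\sigma)|}.$$
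Hence $Z(\pi|_W)\le n^{n+f^*-d_\alpha(W)}\,\Xi$. Also $z^{e(\pi)}=2^{-e(V)}n^{n+f(V)}$. Keeping only the term of $N(\pi)$ whose set $W$ attains $\Gamma(A)$, we obtain
$$n^{\Gamma(A)}\le 2^n\cdot2^{e(V)}\cdot\Xi\cdot N(\pi)\,n^{f^*-f(V)}.$$
Since $\mathbb E_{\mathbb Q}2^{e(V)}\le e^{\lambda n/2}$, inequalities (1) and (4) and Proposition 4.1 give
$$\mathbb E\,\Gamma(A)\log n\le n+(\mathcal D+\lambda n/2)+6(\mathcal D+\lambda n)+(\mathcal D+4\lambda n)\le12R\log n.\qquad∎$$

In the other direction, put $b=\alpha-2\varepsilon/3$ and $\beta=\alpha-\varepsilon/3$. Let $\hat\phi$ maximize
$$F(\phi)=\beta\,e(\phi)-|\mathrm{dom}\,\phi|$$
over partial matchings, with ties broken by a fixed rule. This attack uses only $G_1$, $G_2$ and $\beta$. Write $B=B(\hat\phi)$ and $U=U(\hat\phi)$.

**Proposition 4.3.** *Under (3),*
$$\sum_\phi n^{F(\phi)-F(\hat\phi)}\le\Xi\qquad\text{and}\qquad |U|+2|K_b\setminus B|\le 6\xi/\varepsilon.$$

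*Proof.* For every $\phi$,
$$F(\phi)=f_\beta(B(\phi))+\beta k(\phi)-|U(\phi)|.$$
Also $F(\hat\phi)\ge F(\pi|_{K_\beta})=f^*_\beta$. Since $n^\beta\le z$, the first claim follows.

The term of $\hat\phi$ in $\Xi$ gives $(\alpha-\varepsilon/6)k(\hat\phi)\le|U|+\xi$. Hence $\beta k(\hat\phi)-|U|\le\xi-\varepsilon|U|/6$, and so
$$f^*_\beta-f_\beta(B)+\varepsilon|U|/6\le\xi.$$
By Proposition 3.3(c), $f_\beta^*-f_\beta(B)\ge(\varepsilon/3)|K_b\setminus B|$. ∎

### 4.3 Main Result

Let $r=\lceil3/\varepsilon\rceil$ and $\Delta\ge1$. Call a node *uncrowded* if its ball of radius $2r$ in $H$ has at most $\Delta$ nodes.

**Theorem 4.4.** *For every $n\ge2$, every prior, all rates $s_1,s_2\in(0,1]$, all $0<\varepsilon<\alpha\le1$ and all $\Delta\ge1$, the expected number of uncrowded nodes $v$ that violate*
$$n^{-\kappa_{\alpha-\varepsilon}(v)-\varepsilon}\ \le\ M_{v\pi(v)}\ \le\ n^{-\kappa_{\alpha+\varepsilon}(v)+\varepsilon}\tag{5}$$
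*is at most $200\,\Delta R/\varepsilon^3$.*

*Proof.* **The upper inequality.** From the uncrowded nodes that violate it, greedily choose a set $W$ with pairwise distances greater than $2r$. It contains at least a fraction $1/\Delta$ of them. By Proposition 3.3(e),
$$\Gamma(M)\ge\sum_{v\in W}\big(\kappa_{\alpha+\varepsilon}(v)+\log_nM_{v\pi(v)}\big)\ge\varepsilon|W|.$$
By Proposition 4.2, the expected number of these violations is at most $12\Delta R/\varepsilon$.

**The lower inequality.** We show that, if many rows of $M$ were too spread out, pieces of different posterior samples could be combined into more matchings than $\Xi$ allows. We use the following fact twice:

$(*)$ Every node is within distance $r$ of at most $\Delta$ uncrowded nodes.

Indeed, these uncrowded nodes all lie in the ball of radius $2r$ around any one of them.

*Step 1: discarding nodes.* Put $a=\alpha-\varepsilon$ and
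$$\mathcal E=(K_b\setminus B)\cup U\cup\pi^{-1}(\hat\phi(U)).$$
Proposition 4.3 gives $|\mathcal E|\le12\xi/\varepsilon$. By $(*)$ and Proposition 4.1, in expectation at most $72\Delta R/\varepsilon$ uncrowded nodes lie within distance $r$ of $\mathcal E$.

A node that violates the lower inequality has $M_{v\pi(v)}<n^{-\varepsilon}$. By (2), applied to the guess $\hat\phi(v)$, in expectation at most $n^{1-\varepsilon}\le R/\varepsilon$ such nodes belong to $B$.

Call $v$ *bad* if it is uncrowded, violates the lower inequality, lies outside $B$, and has distance greater than $r$ from $\mathcal E$. It remains to count the bad nodes.

*Step 2: a small extension at each bad node.* An *extension* is a partial matching $\psi$ whose domain and image are disjoint from those of $\hat\phi$. Its *cost* is
$$\gamma(\psi)=F(\hat\phi)-F(\hat\phi\cup\psi).$$
For each $\psi$ the cost is determined by $(G_1,G_2)$. It is nonnegative by the choice of $\hat\phi$, which implies $e(\psi)\le n/\beta$. By Proposition 4.3,
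$$\sum_\psi n^{-\gamma(\psi)}\le\Xi.\tag{6}$$
The cost is subadditive over extensions with disjoint domains and disjoint images. It is additive over the components of the graph on $\mathrm{dom}\,\psi$ formed by the edges that $\psi$ preserves. Call $\psi$ *connected* if that graph is connected.

Let $v$ be bad. Since $v\notin B\cup\mathcal E$, we have $v\notin K_b$. Take $T$ from Proposition 3.3(d). The nodes of $T$ and their neighbors lie within distance $r$ of $v$, so they avoid $\mathcal E$. Thus $\pi|_{T\setminus B}$ is an extension, and every neighbor of $T$ in $K_b$ belongs to $B$. It follows that
$$\begin{aligned}
\gamma(\pi|_{T\setminus B})&\le g_\beta(T\setminus B\mid B)\\
&\le g_a\big(T\setminus B\mid K_b\cup(T\cap B)\big)\\
&=g_a(T\mid K_b)-g_a(T\cap B\mid K_b)\ \le\ \kappa_a(v).
\end{aligned}$$
Let $\psi_v$ be the restriction of $\pi$ to the component of $v$ in $H[T\setminus B]$. It is a connected extension on at most $r$ nodes, of cost at most $\kappa_a(v)$. Since $v$ is bad,
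$$M_{v,\psi_v(v)}\le n^{-\gamma(\psi_v)-\varepsilon}.\tag{7}$$

*Step 3: combining extensions.* Condition on $(G_1,G_2)$, and give each pair $(v,\psi)$ the mass
$$\mu(v,\psi)=\mathbb P(v\text{ is bad and }\psi_v=\psi\mid G_1,G_2).$$
We consider only pairs of positive mass. The total mass $m$ is the conditional expected number of bad nodes. Since $\mu(v,\psi)\le M_{v,\psi(v)}$, inequality (7) gives
$$n^{-\gamma(\psi)}\ge n^\varepsilon\mu(v,\psi).\tag{8}$$

Say that two pairs *conflict* if their domains or their images meet. For each value of $\pi$, fact $(*)$ shows that a given node lies in at most $\Delta$ of the domains of the $\psi_v$. Since $\pi$ is a bijection, the same holds for the images. Averaging over $\pi$, each pair conflicts with total mass at most $2r\Delta$.

Put $J=\lfloor m/(2r\Delta)\rfloor$. The ordered conflict-free $J$-tuples of pairs have total product mass at least
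$$\prod_{i=0}^{J-1}(m-2r\Delta i)\ge J!.$$
So the unordered conflict-free families of size $J$ have total product mass at least one.

The union of such a family is an extension $\Psi$ whose cost is at most the sum of the individual costs. The family can be recovered from $\Psi$, the set of distinguished nodes $v$, and the set of edges preserved by the individual members. Indeed, the members are the components of that edge set on $\mathrm{dom}\,\Psi$, and each contains one distinguished node. Since $e(\Psi)\le n/\beta$, at most $2^{n+n/\beta}\le e^{3n/\varepsilon}$ families have the same union.

Now (6) and (8) give
$$\Xi\ge e^{-3n/\varepsilon}\,n^{\varepsilon J}.$$
Hence $\varepsilon J\le\xi+3R/\varepsilon$, and $\mathbb EJ\le9R/\varepsilon^2$. Since $r\le4/\varepsilon$ and $R\ge1$,
$$\mathbb E\,m\le2r\Delta(1+\mathbb EJ)\le80\Delta R/\varepsilon^3.$$
The four contributions add up to at most $165\Delta R/\varepsilon^3$. ∎

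### 4.4 Two-Sided Bounds on De-anonymizability

Counting exact matches requires no condition on neighborhoods.

**Theorem 4.5.** *For every $n\ge2$, every prior, all rates and all $0<\varepsilon<\alpha\le1$, the following hold in expectation.*

*(i) The attack $\hat\phi$ correctly matches all but at most $18R/\varepsilon$ nodes of $K_{\alpha-\varepsilon}$.*

*(ii) Every attack correctly matches at most $24R/\varepsilon$ nodes outside $K_{\alpha+\varepsilon}$.*

*Consequently,*
$$\mathbb E|K_{\alpha-\varepsilon}|-\frac{18R}{\varepsilon}\ \le\ \mathbb E\,h(M)\ \le\ \mathbb E|K_{\alpha+\varepsilon}|+\frac{24R}\varepsilon.$$

*Proof.* Part (i) follows from Propositions 4.1 and 4.3, since $K_{\alpha-\varepsilon}\subseteq K_b$. Completing $\hat\phi$ to a permutation loses no correct match.

For (ii), we may take the attack to be deterministic. Let $A$ be its permutation matrix, and let $W$ be the set of its correct matches outside $K_{\alpha+\varepsilon}$. By Proposition 3.3(a) and (b),
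$$\Gamma(A)\ge d_\alpha(W)\ge\frac{\varepsilon}{\alpha+\varepsilon}|W|\ge\frac\varepsilon2|W|.$$
Apply Proposition 4.2. ∎

**Remark 4.6.** Errors of order $R$ occur on both sides. Take $\alpha=1$, $\varepsilon=1/6$, and a multiple $k$ of $4$ with $n/\log n\le k\le n$. A prior concentrated on one graph with $O(k)$ edges has $R=O(k)$.

- Let $G$ consist of $k/4$ disjoint four-cliques and isolated nodes, with $s_1=s_2=1$. Then $|K_{1-\varepsilon}|=k$, but $h(M)\le2$.
- Let $G$ consist of a path on $k$ nodes and isolated nodes, with $s_1=1$ and $s_2=1/n$. Then $\mathbb E|K_{1+\varepsilon}|\le2$, but $h(M)\ge k/2$.

## 5 TWO CASE STUDIES

In this section $n\to\infty$ and $o$ is an independent uniform node. Suppose that $R=o(n)$ and that, for each fixed radius, the size of the ball around $o$ is tight. Letting $\Delta$ grow slowly in Theorem 4.4 then gives
$$\text{for each fixed }\varepsilon,\text{ (5) holds at }o\text{ with probability }1-o(1).\tag{9}$$

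### 5.1 Sparse Networks of High Entropy

Consider priors $P_n$ with
$$\mathrm{KL}\big(P_n\,\|\,G(n,1/n)\big)=o(n\log n).\tag{10}$$
With $\alpha=1$ they have $R=o(n)$, whatever the sampling rates.

**Proposition 5.1.** *Condition (10) holds for the following priors.*

*(a) Erased configuration models whose empirical degree distributions are uniformly integrable.*

*(b) Weakly inhomogeneous graphs in the sense of [16]: edges are independent given possibly random probabilities $(p_e)$, and $np_e$ is uniformly integrable for a uniform pair $e$.*

A tree component of $H$ with fewer than $1/\varepsilon$ nodes is disjoint from $K_{1+\varepsilon}$. Theorem 4.5(ii) and part (b) therefore give the converse of [16, Theorem 3] without its lower bound on the $p_e$.

**Theorem 5.2.** *Fix $s_1,s_2$ and put $q=s_1s_2$. Assume (10), and assume that $(G,o)$ converges locally in distribution to a locally finite rooted tree $\mathcal T$. Let $\zeta(x)$ be the probability that the root cluster of bond percolation on $\mathcal T$ with parameter $x$ is infinite.*

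*(a) We have $\limsup\mathbb E\,h(M)/n\le\zeta(q)$. If $\zeta(q')>0$ for some $q'<q$, then $\liminf\mathbb E\,h(M)/n>0$.*

*(b) If $\zeta$ is left-continuous at $q$, then $-\log_nM_{o\pi(o)}$ converges in distribution. The limit equals $0$ with probability $\zeta(q)$ and $1$ otherwise.*

Both statements are proved in Appendix B.

For example, take an erased configuration model whose degrees converge in law and in mean to $D$, with $0<\mathbb ED<\infty$. Its local limit is a branching process tree [9]. On $(0,1)$, the function $\zeta$ is continuous, and it is positive exactly when $q\,\mathbb E[D(D-1)]>\mathbb ED$. For $q<1$, this inequality therefore decides whether de-anonymizability is linear in $n$. A fraction $\zeta(q)$ of the users can be narrowed down to $n^{o(1)}$ candidates, and the rest remain hidden among $n^{1-o(1)}$.

### 5.2 Erdős–Rényi Model as Underlying Network

For denser priors the exponent takes more than two values.

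**Theorem 5.3.** *For every $c>0$ there is a countable set $\mathcal N_c$ with the following property. Let $G\sim G(n,p)$, where $nps_1s_2=c$ and $p=n^{-\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$.*

*(a) If $\alpha\notin\mathcal N_c$, then $\log_nM_{o\pi(o)}+\kappa_\alpha(o)\to0$ in probability.*

*(b) If $\alpha c>2$, then $M_{o\pi(o)}=n^{-(1-\alpha)+o(1)}$ with probability bounded away from zero.*

The proof is in Appendix C. The nodes exhibited in (b) are unrecoverable in the sense of [6], just as isolated nodes are. Yet the attacker can shorten their candidate lists by a factor $n^{\alpha-o(1)}$.

## 6 ALGORITHM FOR THE EXPONENTS

Maximizing $f_t$ is a maximum closure problem [14]. Join a source to each edge of $H$ with capacity $t$, each edge to its two endpoints with infinite capacity, and each node to a sink with capacity one. The minimum cut has value $t\,e(V)-f_t^*$. Adding an infinite arc from the source to $v$ raises this value by exactly $\kappa_t(v)$.

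For rational $t$, all the exponents and the core are thus found with $n+1$ maximum flow computations. A data owner who can sample $H$ can estimate the bounds of Section 4 without enumerating homomorphisms or permutations. This does not give an efficient attack, because the attacker does not see $H$.

## 7 CONCLUSIONS

When $R=o(n)$, minimum cuts in the common graph bound the de-anonymizability from both sides. They also bound the matching probability of almost every uncrowded node.

The results have two limits. They resolve the entries of $M$ only on a polynomial scale, so they do not give the exact constant in $\mathbb E\,h(M)$ when a positive fraction of the nodes has load exactly $1/\alpha$. They can also fail when $\mathcal D$ has order $n\log n$, as the clustered network in Remark 4.6 shows.

# Technical Appendix

## A PROOF OF PROPOSITION 4.1

Rename the nodes of $G_2$ so that $\pi$ is the identity. Under $\mathbb Q$, distinct pairs are independent. Each belongs to $G_i$ with probability $p_i=ps_i$, and to both graphs with probability $p_{11}=ps_1s_2\le\lambda/n$. Note that
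$$zp_{11}\le\tfrac12,\qquad zp_1p_2\le\tfrac{\lambda}{2n}.$$

Fix a partial matching $\phi$, and let $\mathcal P$ be the set of pairs in its domain that meet $U(\phi)$. A *node cycle* is a cycle of $\phi$ of length at least two. Let $\mathrm{cyc}(\phi)$ be their number. A *pair cycle* is a cycle of the map $uv\mapsto\phi(u)\phi(v)$ contained in $\mathcal P$. Every endpoint of one of its pairs is fixed or lies on a node cycle.

Call a pair cycle *antipodal* if its pairs join opposite nodes of an even node cycle. There are at most $n/2$ of these. Call the other pair cycles *regular*. A regular pair cycle meets at least one node cycle, and its length is a multiple of the length of every node cycle it meets.

Let $j(\phi)$ count the regular pair cycles all of whose pairs are preserved. Such cycles are contained in $H$.

**Step 1: a discounted sum.** We claim that
$$Y=\sum_\phi z^{k(\phi)}\,n^{\mathrm{cyc}(\phi)-j(\phi)-|U(\phi)|}\quad\text{satisfies}\quad \mathbb E_{\mathbb Q}Y\le e^{4\lambda n}.\tag{11}$$

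For $I\subseteq\mathcal P$, let $j(I)$ count the regular pair cycles contained in $I$. Then
$$\mathbb E_{\mathbb Q}\big[z^{k(\phi)}n^{-j(\phi)}\big]\le\sum_{I\subseteq\mathcal P}z^{|I|}n^{-j(I)}\,\mathbb Q\big(I\subseteq G_1,\ \phi(I)\subseteq G_2\big).$$
Each $I$ splits uniquely into whole pair cycles and maximal noncyclic runs $e,\phi(e),\dots,\phi^{\ell-1}(e)$. The summand factors over these parts, with the following weights.

- A run of length $\ell$ has weight $z^\ell p_1p_2p_{11}^{\ell-1}\le2^{-\ell}\lambda/n$. Summed over first pairs and lengths, these weights total at most $\lambda n/2$.
- A regular cycle of length $\ell$ has weight $(zp_{11})^\ell/n\le1/n$. These total at most $n/2$.
- An antipodal cycle has weight at most one. These total at most $n/2$.

Since $\prod(1+w)\le\exp\sum w$, the expectation is at most $e^{\lambda n/2+n}$.

There are $3^n$ choices of the sets $B(\phi),U(\phi)$. Assign the images of the nodes of $U(\phi)$ one at a time. Each node has at most $n$ possible images, and at most one of them closes a cycle. Hence
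$$\sum_\phi n^{\mathrm{cyc}(\phi)-|U(\phi)|}\le3^n2^n.$$
Since $6^ne^{\lambda n/2+n}\le e^{4\lambda n}$, this proves (11).

**Step 2: removing the discount.** For a family $\mathcal J$ of regular pair cycles of $\phi$, let $\mathcal C(\mathcal J)$ be the set of node cycles that they meet. Let $X\ge0$ be the maximum of $|\mathcal J|-|\mathcal C(\mathcal J)|$ over all $\phi$ and all such families contained in $H$. Then $j(\phi)-\mathrm{cyc}(\phi)\le X$ for every $\phi$, so
$$\Xi\le n^XY.\tag{12}$$

Take $\phi$ and $\mathcal J$ attaining $X$. Any $i$ cycles of $\mathcal C(\mathcal J)$ are met by at least $i$ members of $\mathcal J$ in total, since otherwise deleting those members would increase the difference. By Hall's theorem, the cycles of $\mathcal C(\mathcal J)$ can be assigned to distinct members of $\mathcal J$ that meet them. Each assigned member is at least as long as its node cycle, and the $X$ unassigned members have length at least two. Thus
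$$\sum_{O\in\mathcal J}(|O|-1)\ge X+\sum_{C\in\mathcal C(\mathcal J)}(|C|-1).\tag{13}$$

For a permutation $\tau$, let $\|\tau\|$ be $n$ minus its number of cycles, counting fixed points. Consider the permutation that equals $\phi$ on $\mathcal C(\mathcal J)$ and is the identity elsewhere. The members of $\mathcal J$ are pair cycles of this permutation, and the last sum in (13) is its value of $\|\tau\|$. With $x=n/\lambda\ge1$, we obtain
$$x^X\le\sum_\tau x^{-\|\tau\|}\prod_O\big(1+x^{|O|-1}\mathbf 1\{O\subseteq H\}\big),$$
where $O$ ranges over the pair cycles of $\tau$.

These cycles are disjoint and $xp_{11}\le1$. So the product has $\mathbb Q$-expectation at most $(1+p_{11})^{\binom n2}\le e^{\lambda n/2}$. Moreover,
$$\sum_\tau x^{-\|\tau\|}=\prod_{i=0}^{n-1}(1+i/x)\le e^{\lambda n/2}.$$
Hence $\mathbb E_{\mathbb Q}x^X\le e^{\lambda n}$. Since $x\ge\sqrt n$, inequality (1) gives $(\mathbb EX)\log n\le2(\mathcal D+\lambda n)$. Combining this with (1), (11) and (12),
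$$\mathbb E\log\Xi\le2(\mathcal D+\lambda n)+\mathcal D+4\lambda n\le6R\log n.\qquad∎$$

## B PROOFS FOR SECTION 5.1

**Proof of Proposition 5.1.** (a) Let the degrees be $(D_v)$, with $m=O(n)$ edges before erasure. Each multigraph has probability at most $\prod_vD_v!/(2m-1)!!$, and $(2m-1)!!\ge m!\ge n^me^{-n}$. Uniform integrability gives $\sum_v\log D_v!=o(n\log n)$.

At most $2^{2m+n}$ multigraphs with $m$ edges erase to a given simple graph. So every simple graph has probability at most $n^{-m}e^{o(n\log n)}$. Under $G(n,1/n)$, every graph with at most $m$ edges has probability at least $n^{-m}e^{-n}$. This proves (10).

(b) By convexity, the relative entropy is at most $n+\mathbb E\sum_ep_e\log^+(np_e)$. For any $L>1$, the terms with $np_e\le L$ contribute $O(n\log L)$. The others contribute at most
$$n\log n\cdot\mathbb E\big[np_e\mathbf 1\{np_e>L\}\big],$$
where $e$ is a uniform pair. Let $n\to\infty$ and then $L\to\infty$. ∎

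**Proof of Theorem 5.2.** Take $\alpha=1$. The component of $o$ in $H$ converges locally to the root cluster $\mathcal T_q$ of $q$-percolation on $\mathcal T$. In particular, (9) applies.

A *fork* is a node from which three infinite paths start that are otherwise disjoint. Define an *$\ell$-fork* in the same way, with paths of length $\ell$. Let $\zeta^*$ be the probability that $\mathcal T_q$ has a fork. A tree without a fork has at most two infinite paths from its root, so any further thinning makes the root cluster finite almost surely. Hence
$$\zeta(q')\le\zeta^*\le\zeta(q)\qquad\text{for all }q'<q.\tag{14}$$

*Almost all forks lie in the core.* Let $\varepsilon\le1/2$, $\ell=\lceil1/\varepsilon\rceil$ and $K=K_{1-\varepsilon}$. Put $V_0=V$, and let $V_{i+1}$ consist of the nodes of $V_i$ with at least two neighbors in $V_i$. Some $i<\ell$ satisfies $|V_i\setminus V_{i+1}|\le\varepsilon n$. Every $\ell$-fork belongs to this $V_i$ and has at least three neighbors in it.

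For $T=V_i\setminus K$, optimality of $K$ gives $e(T\mid K)\le|T|/(1-\varepsilon)$. Therefore
$$\sum_{v\in T}\big(\deg_{H[V_i]}(v)-2\big)\le2e(T\mid K)-2|T|\le4\varepsilon n.$$
The negative terms total at least $-2\varepsilon n$. So at most $6\varepsilon n$ of the $\ell$-forks lie outside $K$.

*Exponents of typical nodes.* Given $\eta>0$, choose $j$ and $L$ so that both of the following hold.

- With probability at least $1-\zeta(q)-\eta$, the cluster $\mathcal T_q$ has at most $j$ nodes.
- With probability at least $\zeta^*-\eta$, it has a fork within distance $j$ of the root, and at most $L$ nodes within distance $2j$.

Take $\varepsilon<\min\{1/2,1/j\}$. In a tree component with at most $j$ nodes, every nonempty set $S$ has $f_{1+\varepsilon}(S)\le\varepsilon j-1<0$. Since $f_{1+\varepsilon}$ is additive over components,
$$\mathbb P\big(\kappa_{1+\varepsilon}(o)\ge1-\varepsilon j\big)\ge1-\zeta(q)-\eta-o(1).\tag{15}$$

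Next consider the nodes of $H$ that have an $\ell$-fork within distance $j$ and at most $L$ nodes within distance $2j$. Their expected number is at least $(\zeta^*-\eta-o(1))n$. Any given node is within distance $j$ of at most $L$ of them. Hence all but $6L\varepsilon n$ of them lie within distance $j$ of $K$, and
$$\mathbb E|K|\ge(\zeta^*-\eta-6L\varepsilon-o(1))\,n/L.\tag{16}$$
Adding to $K$ a shortest path of length at most $j$ lowers $f_{1-\varepsilon}$ by at most $\varepsilon j$. Therefore
$$\mathbb P\big(\kappa_{1-\varepsilon}(o)\le\varepsilon j\big)\ge\zeta^*-\eta-6L\varepsilon-o(1).\tag{17}$$

The upper bound in (a) follows from (15) and Theorem 4.5. The lower bound follows from (14), (16) and Theorem 4.5, with $\eta$ and then $\varepsilon$ chosen small.

In (b), inequality (14) gives $\zeta^*=\zeta(q)$. Combine (9), (15) and (17) with $0\le\kappa_t\le1$. Let $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

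## C PROOF OF THEOREM 5.3

Apply Theorem 4.4 with the exponent $\alpha_n=\log_n(1/p)$, which tends to $\alpha$. Then $\mathcal D=0$, $R=O(n/\log n)$ and $H\sim G(n,c/n)$. By (9) and monotonicity, for each small fixed $\varepsilon$, with probability $1-o(1)$,
$$\kappa_{\alpha+2\varepsilon}(o)-\varepsilon\le-\log_nM_{o\pi(o)}\le\kappa_{\alpha-2\varepsilon}(o)+\varepsilon.\tag{18}$$

(a) We use the following results of Anantharam and Salez [1]. The balanced loads $\omega(v)\ge0$ of a finite graph sum to its number of edges, and $f_t^*=\sum_v(t\omega(v)-1)_+$. If finite graphs converge locally to a limit of finite mean degree, their empirical load distributions converge weakly to a law determined by the limit. Since
$$f_t^*=t\,e(V)-|V|+\sum_v(1-t\omega(v))_+,$$
it follows that $\mathbb Ef_t^*/n$ converges for $H$.

Let $W$ contain each node independently with probability $\delta$. At each node of $W$ attach a $k$-clique with $k-1$ new nodes, where $t(k-2)\ge2$. The enlarged graphs converge locally in probability, so their expected maximum of $f_t$, divided by $n$, also converges. By the choice of $k$, some maximizer contains all these cliques. The maximum therefore equals
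$$\max_{S\supseteq W}f_t(S)+|W|\Big(t\tbinom k2-k+1\Big).$$
Hence $\mathbb E\,d_t(W)/n$ converges.

Put $u_n(t)=\mathbb E\,\kappa_t(o)$ and let $t'>t$. Supermodularity gives $d_t(W)\le\sum_{v\in W}\kappa_t(v)$. For a lower bound, take $r=\lceil t'/(t'-t)\rceil$ and discard each node of $W$ within distance $2r$ of another. In expectation this discards at most $C\delta^2n$ nodes, where $C=C(c,r)$. Since $d_t$ is nondecreasing in its argument, Proposition 3.3(e) gives
$$\delta u_n(t')-C\delta^2\le\mathbb E\,d_t(W)/n\le\delta u_n(t).$$
Letting $n\to\infty$ and then $\delta\to0$, we get $\limsup u_n(t')\le\liminf u_n(t)$.

Let $\mathcal N_c$ be the set of discontinuities of the monotone function $u=\limsup u_n$. It is countable. If $\alpha\notin\mathcal N_c$, then
$$\limsup_n\mathbb E\big[\kappa_{\alpha-2\varepsilon}(o)-\kappa_{\alpha+2\varepsilon}(o)\big]\le u(\alpha-2\varepsilon)-u(\alpha+3\varepsilon),$$
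which tends to zero with $\varepsilon$. Since $\kappa_\alpha(o)$ lies between the two exponents, (18) proves (a).

(b) Choose $a\in(2/c,\alpha)$. With high probability $f_a(V\setminus\{o\})=\Omega(n)$, so the core $K_a$ of $H-o$ spans $\Omega(n)$ edges. The sum of the squared degrees is $O(n)$ with high probability. By Cauchy–Schwarz, this core has $\Omega(n)$ nodes.

The edges at $o$ are independent of $H-o$. So, with probability bounded away from zero, $o$ has exactly one neighbor and that neighbor lies in this core.

On this event, let $t\in[a,1)$. Deleting $o$ from any set raises $f_t$ by at least $1-t$. Hence $\kappa_t(o)\ge1-t$, and $H$ and $H-o$ have the same core $K_t$, which contains $K_a$. Adding $o$ to $K_t$ lowers $f_t$ by exactly $1-t$. So $\kappa_t(o)=1-t$, and (18) proves (b). ∎
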